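\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hX}{\widehat X}
\newcommand{\tX}{\widetilde X}
\newcommand{\hxi}{\widehat\xi}
\DeclareMathOperator{\Sign}{Sign}

\begin{document}
\title{Finite-Time Stabilization for a Flexible Beam with Tip Mass and Control Matched Disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies output feedback stabilization of a clamped Euler--Bernoulli beam with tip mass, when the control force at the tip is corrupted by internal uncertainty and external disturbance. Measuring the root bending moment and the tip displacement, Mei obtained exponential stability for the uniform beam. With the same measurements, we bring every finite-energy motion exactly to rest in an arbitrarily short prescribed time. The density and stiffness need only be of bounded variation and bounded away from zero. The tip may have rotary inertia, provided that no vibration mode has a node there. This condition is necessary, and it is automatic without rotary inertia.

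Two control laws are given. The first is linear and time-invariant, and it allows any continuous uncertainty and any locally integrable disturbance. Like Mei's law, it determines the input implicitly. The second is an explicit relay law for bounded disturbances and uncertainties of linear growth. Its settling time is prescribed if a bound is known, and finite otherwise. Before the settling time the input is in general a distribution, which is unavoidable for finite-energy data. Neither measurement can be dropped if the convergence is to be uniform. Without disturbance, the root moment alone suffices.
\end{abstract}

\section{Introduction}

We consider a beam that is clamped at one end and carries a rigid body at the other. A control force and an unknown force act together on the body:
\begin{equation}\label{beam}
\left\{\begin{array}{l}
\rho(x)w_{tt}(x,t)+(EI(x)w_{xx}(x,t))_{xx}=0,\quad x\in(0,1),\ t>0,\\
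w(0,t)=w_x(0,t)=0,\qquad Jw_{xtt}(1,t)+(EIw_{xx})(1,t)=0,\\
mw_{tt}(1,t)-(EIw_{xx})_x(1,t)=u(t)+F(t),\\
y_1(t)=(EIw_{xx})(0,t),\qquad y_2(t)=w(1,t).
\end{array}\right.
\end{equation}
Here $m>0$ and $J\ge0$ are the mass and rotary inertia of the body, $u$ is the input, and $y_1,y_2$ are the measurements. The density $\rho$ and the stiffness $EI$ have bounded variation and positive lower bounds, so stepped beams are included. The total disturbance is $F(t)=v(w(\cdot,t),w_t(\cdot,t))+d(t)$, where $v:H^2(0,1)\times L^2(0,1)\to\R$ is continuous and $d\in L^1_{loc}[0,\infty)$. Both $v$ and $d$ are unknown.

Let $\bV=\{\phi\in H^2(0,1):\phi(0)=\phi'(0)=0\}$ and $\bL=L^2(0,1)\times\R^2$, with
\[
\|\phi\|_{\bV}^2=\int_0^1EI|\phi''|^2dx,\qquad
\|(g,\eta,\vartheta)\|_{\bL}^2=\int_0^1\rho|g|^2dx+m|\eta|^2+J|\vartheta|^2 .
\]
The component $\vartheta$ is omitted if $J=0$. The map $\phi\mapsto(\phi,\phi(1),\phi'(1))$ embeds $\bV$ densely and compactly in $\bL$. Let $\Lambda$ be the positive self-adjoint operator in $\bL$ associated with the form $\ip{\cdot}{\cdot}_{\bV}$. On the energy space $\bH=\bV\times\bL$ put
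\[
A(\phi,\psi)=(\psi,-\Lambda\phi),\quad D(A)=D(\Lambda)\times\bV,\quad B=(0,(0,1/m,0)),\quad C(\phi,\psi)=(EI\phi'')(0).
\]
Then $A$ is skew-adjoint, $B\in\bH$, and $C$ is bounded on $D(A)$.

Given a distribution $\nu$ on $(0,\infty)$ and $f\in L^1_{loc}([0,\infty);\bH)$, a \emph{solution} of
\begin{equation}\label{abs}
\dot X=AX+B\nu+f
\end{equation}
is a function $X=(X_1,X_2)\in C([0,\infty);\bH)$ such that, as distributions,
\[
\frac{d}{dt}\ip{X}{\Phi}+\ip{X}{A\Phi}=\nu\ip{B}{\Phi}+\ip{f}{\Phi}\qquad\text{for all }\Phi\in D(A).
\]
It suffices to test with the eigenvectors of $A$. For $\varphi\in C_c^\infty(0,\infty)$ this identity gives $\int\varphi X\,dt\in D(A)$, so $CX$ is defined as the distribution $\varphi\mapsto C\int\varphi X\,dt$. System \eqref{beam} is \eqref{abs} with $X=(w,w_t)$, $\nu=u+F$, $f=0$ and $y_1=CX$. The second part of the next proposition explains why distributions are admitted as inputs.

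\begin{proposition}\label{basic}
Equation \eqref{abs} has at most one solution with given $X(0)$, and for $\nu\in L^1_{loc}[0,\infty)$ Duhamel's formula provides it. For $f=0$, the initial states that some $\nu\in L^1_{loc}[0,\infty)$ steers to zero in finite time form a meagre subset of $\bH$.
\end{proposition}
\begin{proof}
The first assertion follows by expansion in eigenvectors. A state as in the second has the form $-\int_0^{t}e^{-sA}B\nu(s)ds$. For some integer $j$ it lies in the closed convex hull of $\{\pm je^{-sA}B:0\le s\le j\}$. These hulls are compact, hence nowhere dense.
\end{proof}

For $F=0$ the model has a long history. Velocity feedback at the tip stabilizes the uniform beam strongly but not uniformly \cite{Littman,Rao95}, and a feedback containing $w_{xxxt}(1,t)$ makes it exponentially stable \cite{Rao95,Conrad,Guo01}. Rao \cite{Rao01} proved open-loop exact controllability in the energy space, in any positive time, with two tip controls. Smooth non-uniform beams are treated in \cite{GuoIvanov}, and a recent observer-based controller stabilizes a non-uniform model polynomially \cite{Fkirine}. Arbitrary exponential rates are known for exactly controllable reversible systems \cite{Komornik} and, by backstepping, for a beam without tip mass \cite{SGK}. Time-varying state feedback gives finite-time stabilization of heat and Schr\"odinger equations \cite{CoronNguyen,Nguyen}.

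For $F\ne0$, the beam with tip mass was studied in \cite{Ge,LiXuHan,LiXu} with $v=0$. Infinite-dimensional disturbance estimators were introduced for wave equations in \cite{FengGuo,ZhouWeiss} and applied to the beam without tip mass in \cite{ZhouFeng}. Arbitrary exponential rates under bounded disturbances have been obtained for pinned or sliding beams \cite{Karagiannis} and for wave equations \cite{Guzman}.

The strongest result we know for \eqref{beam} is the main theorem of Mei \cite{Mei}. It assumes $\rho=EI=1$, $J=0$, $v$ continuous, and $d\in L^\infty(0,\infty)$ or $d\in L^2(0,\infty)$. A linear time-invariant compensator driven by $y_1$ and $y_2$ makes $(w,w_t)$ decay exponentially, at a rate that is not prescribed. The compensator state is bounded, and it tends to zero if $v(0,0)=0$ and $d\in L^2(0,\infty)$.

We work under the following condition.
\begin{equation}\tag{H}\label{H}
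\text{No eigenfunction of $\Lambda$ vanishes at $x=1$.}
\end{equation}
It holds for $J=0$ and for all but countably many $J>0$, and it is necessary for stabilization. {\it Under \eqref{H}, and for arbitrary $T,\lambda>0$, our contributions are the following.
\begin{enumerate}
\item[1)] A linear time-invariant compensator driven by $y_1,y_2$ gives $X(t)=0$ for all $t\ge T$. The whole closed-loop state decays at least like $e^{-\lambda t}$, uniformly in $v$ and $d$ (Theorem \ref{main}).
\item[2)] This law contains an algebraic loop, as does that of \cite{Mei}. If $F$ satisfies a known linear growth bound, a relay law without such a loop achieves the same settling time. If the bound is unknown, the settling time is still finite (Theorem \ref{relay}).
\item[3)] Both results hold for coefficients of bounded variation and with rotary inertia, using the tip force as the only control.
\item[4)] Each measurement is needed for uniform convergence (Proposition \ref{sharp}), whereas $y_1$ alone suffices when $F=0$ (Theorem \ref{one}).
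\end{enumerate}}

Several known ideas enter the design. Exact estimation from a finite memory comes from finite-dimensional observer theory \cite{Medvedev,Engel}; see \cite{ZhangFridman} for recent finite-dimensional prescribed-time designs with delays. Smoothly weighted Gramians are used as in \cite{Ervedoza}. Our feedback realizes a finite impulse response in the spirit of system level synthesis \cite{SLS}, and the relay acts on an integral sliding variable \cite{Utkin}. By Proposition \ref{basic}, however, the plant is not null controllable with $L^2$ inputs, so the usual Gramian is not invertible. We replace it by an operator that plans a continuous primitive of the input.

Section 2 constructs the estimator and the two laws. Section 3 proves the closed-loop results and the necessity statements. Section 4 specializes to the uniform beam, and Section 5 concludes. The appendix treats $F=0$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on the beam and on the design parameters.

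\section{Disturbance estimator and controller design}

Fix $T,\lambda>0$, put $h=T/3$, and choose $\chi\in C_c^\infty(0,h)$ with $\chi\ge0$ and $\int\chi=1$.

The estimation error will obey the equation of the beam with pinned tip. Let $\bV_0=\{\phi\in\bV:\phi(1)=0\}$ and $\bL_0=\{(g,0,\vartheta)\}\subset\bL$. Define $\Lambda_0$, $\bH_0=\bV_0\times\bL_0$ and $A_0$ from these spaces as before. Let $\Pi$ be the orthogonal projection of $\bH$ onto $\bH_0$.

Let $\ell\in\bV$ be $\bV$-orthogonal to $\bV_0$ with $\ell(1)=1$, and put $\gamma=\|\ell\|_{\bV}^2$. Then $\ip{\phi}{\ell}_{\bV}=\gamma\phi(1)$ for $\phi\in\bV$. Hence $\Phi_0=(0,\ell)$ and $\Phi_1=(\ell,0)$ belong to $D(A)$, and
\begin{equation}\label{Phi}
A\Phi_0=\Phi_1,\qquad A\Phi_1=-\gamma B,\qquad \ip{B}{\Phi_0}=1,\qquad \bH_0=\{\Phi_1,B\}^\perp .
\end{equation}

\begin{lemma}\label{pinned}
Let $f$ take values in $\bH_0$. Every solution of \eqref{abs} satisfies
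\begin{equation}\label{force}
\frac{d}{dt}X_1(1,t)=\ip{X}{B},\qquad \nu=\frac{d}{dt}\ip{X}{\Phi_0}+\gamma X_1(1,t)-\ip{f}{\Phi_0}.
\end{equation}
A function $X$ solves \eqref{abs} for some $\nu$ and has $X_1(1,t)\equiv0$ if and only if it takes values in $\bH_0$ and solves $\dot X=A_0X+f$.
\end{lemma}
\begin{proof}
Testing with $\Phi_1$ and $\Phi_0$ gives \eqref{force}. For $\phi\in D(\Lambda_0)$ and $\psi\in\bV$ we have $\ip{\phi}{\psi}_{\bV}=\ip{\Lambda_0\phi}{\psi-\psi(1)\ell}_{\bL}$. Therefore $D(A_0)=D(A)\cap\bH_0$, and $A\Phi-A_0\Phi\in\R B$ on this space. Subtracting $\phi(1)\Phi_1+\psi(1)\Phi_0$ from $(\phi,\psi)\in D(A)$ shows that $D(A)=D(A_0)+\operatorname{span}\{\Phi_0,\Phi_1\}$.

If $X_1(1,t)\equiv0$, then \eqref{force} gives $X(t)\in\bH_0$, and testing with $D(A_0)$ gives $\dot X=A_0X+f$. Conversely, a solution of the latter equation passes the tests in $D(A_0)$. It passes the test $\Phi_1$ trivially, and the test $\Phi_0$ once $\nu$ is defined by \eqref{force}.
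\end{proof}

The next lemma contains all the spectral information we need. For smooth coefficients such estimates come from asymptotic expansions, as in \cite{Guo01,GuoIvanov}. Here we use the sign property of Leighton and Nehari \cite{Leighton} and a rescaling argument. They allow a sidewise energy estimate of the kind known for strings \cite{FCZ}, although the sidewise energy of a beam is an indefinite form.

\begin{lemma}\label{spectrum}
Let $\tau_1^4\le\tau_2^4\le\cdots$, $\tau_n>0$, be the eigenvalues of $\Lambda$ or of $\Lambda_0$, with real $\bL$-orthonormal eigenfunctions $\phi_n$. Then
\[
\inf_n(\tau_{n+1}-\tau_n)>0,\qquad |(EI\phi_n'')(0)|\asymp\tau_n^2 .
\]
For $\Lambda$ we have $|\phi_n(1)|\asymp\tau_n^{-1}$ for all large $n$, and hence for all $n$ under \eqref{H}. Condition \eqref{H} holds if $J=0$.
\end{lemma}
\begin{proof}
For an eigenfunction $\phi$ with eigenvalue $\tau^4$, put
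$Y=(\phi,\ \tau^{-1}\phi',\ \tau^{-2}EI\phi'',\ \tau^{-3}(EI\phi'')')$.
This Lipschitz function never vanishes, and
\begin{gather}
Y'=\tau\,(Y_2,\ Y_3/EI,\ Y_4,\ \rho Y_1),\label{ode}\\
Y_1(0)=Y_2(0)=0,\qquad Y_3(1)=J\tau^3Y_2(1),\qquad
Y_1(1)=\begin{cases}-Y_4(1)/(m\tau)&\text{for }\Lambda,\\0&\text{for }\Lambda_0.\end{cases}\label{bc}
\end{gather}
We write $Y^n$ when $\phi=\phi_n$.

{\bf Step 1.} We restrict the sign pattern of $Y$. Let $P_+$ and $P_-$ be the open sets of vectors whose four components are nonzero and have equal, respectively alternating, signs. A vector with just one nonzero component belongs to both closures.

The matrix in \eqref{ode} is nonnegative and cyclic. By the Picard series, all entries of its forward propagator are positive. So a nonzero solution that is in $\overline{P_+}$ at one point is in $P_+$ at every point to the right. By reflection, a nonzero solution that is in $\overline{P_-}$ at one point is in $P_-$ at every point to the left.

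By \eqref{bc}, $Y(1)\notin P_+$ and $Y(0)\notin P_-$. Thus $Y(x)\notin\overline{P_+}$ for $x<1$ and $Y(x)\notin\overline{P_-}$ for $x>0$. In particular $Y$ avoids $P_\pm$ on $[0,1]$. Also $Y_3(0)\ne0$, which implies that the eigenvalues are simple. If $J=0$ and an eigenfunction of $\Lambda$ vanished at $1$, we would have $Y(1)=(0,Y_2(1),0,0)\in\overline{P_-}$. Hence \eqref{H} holds for $J=0$.

{\bf Step 2.} We describe the high-frequency limits. Take $\rho$ and $EI$ right-continuous on $[0,1)$ and left-continuous at $1$. Extend them to $\R$ by their end values, and extend $Y^n$ by \eqref{ode}.

Consider any sequence of indices $n\to\infty$ and points $x_n\in[0,1]$. Along a subsequence, $x_n\to x_*$, the numbers $\tau_n(x_*-x_n)$ converge in $[-\infty,\infty]$, and either $x_n\ge x_*$ for all $n$ or $x_n<x_*$ for all $n$. In the variable $s=\tau_n(x-x_n)$, the interval $[0,1]$ tends to a set $\cI\ni0$, which is $\R$ or a closed half-line. The coefficients converge boundedly and almost everywhere to positive step functions with at most one jump. On at least one of the half-lines $\pm(0,\infty)$ contained in $\cI$, these limits equal $\lim\rho(x_n)$ and $\lim EI(x_n)$.

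Along a further subsequence, $Y^n(x_n+s/\tau_n)/|Y^n(x_n)|$ converges locally uniformly to a \emph{profile} $\bar Y(s)$. It solves \eqref{ode} with $\tau=1$ and the limit coefficients, and $|\bar Y(0)|=1$. It avoids the open sets $P_\pm$ on $\cI$. By \eqref{bc}, $\bar Y_1$ vanishes at a finite endpoint of $\cI$.

On a half-line in $\cI$ where the coefficients are constant, put $\mu=(\rho/EI)^{1/4}$. The solutions with first component $e^{\pm\mu s}$ lie in $P_\pm$. So $\bar Y$ cannot contain the exponential that grows along the half-line, and it cannot be a pure exponential. Thus
\begin{equation}\label{profile}
\bar Y_1(s)=\alpha\cos\mu s+\beta\sin\mu s+\text{a decaying exponential},\qquad(\alpha,\beta)\ne(0,0).
\end{equation}
In particular, $\bar Y$ is bounded on $\cI$.

{\bf Step 3.} We show that $|Y^n(x)|\asymp1$ uniformly in $n$ and $x\in[0,1]$. Put $Q=\rho Y_1^2+Y_3^2/EI-2Y_2Y_4$. By \eqref{ode}, as measures,
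\begin{equation}\label{dQ}
dQ=Y_1^2\,d\rho+Y_3^2\,d(1/EI).
\end{equation}
For a profile, $Q$ is therefore constant on the half-line in \eqref{profile}. Letting $|s|\to\infty$ shows that its value is $2\rho(\alpha^2+\beta^2)>0$. By Step 2, every sequence $Q^n(x_n)/|Y^n(x_n)|^2$ with $n\to\infty$ has a subsequence with a positive limit. Hence $Q^n\asymp|Y^n|^2$ on $[0,1]$ for all large $n$.

Apply \eqref{dQ} on the cells of a partition so fine that $|Y^n|^2$ varies by a factor of at most $2$ on each. This bounds the variation of $\log Q^n$ by a fixed multiple of $\operatorname{Var}\rho+\operatorname{Var}(1/EI)$. So $\max|Y^n|\asymp\min|Y^n|$.

Finally, $(Y_2Y_3-3Y_1Y_4)'=\tau(Q-4\rho Y_1^2)$, and \eqref{bc} gives
\begin{equation}\label{tip}
m\phi(1)^2+J\phi'(1)^2\lesssim\tau^{-2}\max|Y|^2 .
\end{equation}
It follows that $1=\|\phi_n\|_{\bL}^2=\frac14\int_0^1Q^n\,dx+O(\tau_n^{-1}\max|Y^n|^2)$. This proves the claim for large $n$, and hence for all $n$.

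{\bf Step 4.} We estimate the traces. Suppose that $Y_3^n(0)\to0$ along a subsequence. With $x_n=0$ we get a profile with $\bar Y(0)=(0,0,0,\pm1)$. It lies in $P_+$ for $s>0$, which is impossible. Together with Step 1, this gives $|Y_3^n(0)|\asymp1$.

For $\Lambda$, suppose that $Y_4^n(1)\to0$ along a subsequence, and take $x_n=1$. By \eqref{bc}, $\bar Y(0)$ is $(0,\pm1,0,0)$ if $J=0$ and $(0,0,\pm1,0)$ if $J>0$. Then $\bar Y$ lies in $P_-$ for $s<0$, which is again impossible. So $|\phi_n(1)|=|Y^n_4(1)|/(m\tau_n)\asymp\tau_n^{-1}$ for large $n$.

{\bf Step 5.} We prove the gap. Suppose that $\tau_{n+1}-\tau_n\to0$ along a subsequence. Write $Y=Y^n$, $Z=Y^{n+1}$ and $\Omega=Y_4Z_1-Y_3Z_2+Y_2Z_3-Y_1Z_4$. Then $\Omega(0)=0$ and
\[
\Omega'=(\tau_n-\tau_{n+1})(\rho Y_1Z_1+Y_3Z_3/EI-Y_2Z_4-Y_4Z_2).
\]
By Step 3, $\Omega\to0$ uniformly on $[0,1]$.

For any points $x_n$, pass to profiles $\bar Y$ and $\bar Z$. Since $\tau_{n+1}/\tau_n\to1$, they have the same $\cI$ and the same coefficients, and their form $\Omega$ vanishes on $\cI$. Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be their amplitudes on a half-line as in \eqref{profile}. Letting $|s|\to\infty$ gives $0=2EI\mu^3(\alpha\beta'-\alpha'\beta)$. So some combination $D=\bar Z-c\bar Y$ is a pure decaying exponential on that half-line.

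Suppose that $D\ne0$. By Step 1, $D$ stays in the same set $P_+$ or $P_-$ as $s$ moves toward the other end of $\cI$, and $|D_1|$ and $|D_1'|=|D_2|$ increase along the way. Then $D_1\ne0$ at that end if it is finite, and $D_1$ is unbounded if it is infinite. Both contradict Step 2. Hence $\bar Z=\pm\bar Y$.

Since the points $x_n$ were arbitrary, $\min_\pm\big|Z/|Z|\mp Y/|Y|\big|\to0$ uniformly on $[0,1]$. By continuity, the minimizing sign does not depend on $x$ when $n$ is large. With \eqref{tip} we obtain
\[
0=\ip{\phi_n}{\phi_{n+1}}_{\bL}=\pm\int_0^1\rho Y_1^2\,\frac{|Z|}{|Y|}\,dx+o(1).
\]
This is impossible, because $|Z|/|Y|\asymp1$ and $\int_0^1\rho Y_1^2dx\to1$.
\end{proof}

For either operator put $\tau_{-n}=-\tau_n$ and $\omega_n=\tau_n|\tau_n|$, $n\in\mathbb Z\setminus\{0\}$. The vectors
$e_n=2^{-1/2}(\phi_{|n|}/(i\omega_n),\phi_{|n|})$
form an orthonormal eigenbasis of the complexification of $A$, respectively $A_0$, with eigenvalues $i\omega_n$. Lemma \ref{spectrum} gives
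\begin{equation}\label{gap}
|Ce_n|\asymp1,\qquad|\tau_n|\gtrsim|n|,\qquad|\omega_n-\omega_k|\gtrsim(|\tau_n|+|\tau_k|)\,|n-k| .
\end{equation}
We use the Ingham--Haraux theorem \cite{Haraux}, \cite[Chapter 4]{KL}: if a two-sided real sequence $(\omega_n)$ is strictly increasing and its consecutive gaps tend to infinity as $|n|\to\infty$, then
\begin{equation}\label{ingham}
\int_{a}^{b}\Big|\sum_nc_ne^{i\omega_nt}\Big|^2dt\asymp\sum_n|c_n|^2
\end{equation}
for all $a<b$, with constants that depend on $b-a$ and on the sequence.

We can now build the estimator. By \eqref{gap} and \eqref{ingham}, $(\Psi\xi)(\theta)=Ce^{-\theta A_0}\xi$ extends to a continuous map $\Psi:\bH_0\to L^2_{loc}(\R)$, and $\|\Psi\xi\|_{L^2(a,b)}\asymp\|\xi\|$. Its adjoint $\Psi^*$ acts on compactly supported $L^2$ functions. Put
\[
G(s)=\Psi^*\,\chi1_{[s,h]}\,\Psi\in\mathcal L(\bH_0),\qquad0\le s\le h .
\]
The operator $G(0)$ is coercive, hence invertible. If $\dot\xi=A_0\xi+f$ on $[t-h,t]$ with $f$ integrable, then $C\xi$ is square integrable there, and
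\begin{equation}\label{output}
(C\xi)(t-\cdot)=\Psi\xi(t)-\int_0^h1_{[s,h]}\Psi e^{sA_0}f(t-s)\,ds\quad\text{in }L^2(0,h).
\end{equation}
For finitely many modes this is Duhamel's formula, and the general case follows by density.

Our estimator is
\begin{equation}\label{est}
\left\{\begin{array}{l}
\dot p=Ap+B\nu_p+\lambda\hxi,\qquad p_1(1,t)=y_2(t),\qquad r=y_1-Cp,\\[1mm]
\displaystyle G(0)\hxi(t)+\lambda\int_0^hG(s)e^{sA_0}\hxi(t-s)\,ds=\Psi^*[\chi\,r(t-\cdot)],\\[3mm]
\displaystyle\hX=p+\hxi,\qquad\widehat F=\frac{d}{dt}\ip{\hX}{\Phi_0}+\gamma y_2-u .
\end{array}\right.
\end{equation}
The first line is a copy of the beam whose tip displacement is prescribed by the measurement. The multiplier $\nu_p$ is the corresponding reaction force and need not be computed. The second line is a Volterra equation of the second kind. We require $(r,\hxi)\in L^2_{loc}([-h,\infty);\R\times\bH_0)$. The initial state consists of $\Pi p(0)$ and the restriction of $(r,\hxi)$ to $(-h,0)$, and it is arbitrary. Note that $\hX$ is computed from $y_1$ and $y_2$ alone. Set
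\[
\cE_0(t)=\|X(t)\|+\|\Pi p(t)\|+\|(r,\hxi)\|_{L^2(t-h,t)} .
\]

\begin{lemma}\label{estimator}
Let $X$ solve $\dot X=AX+B(u+F)$. For every initial state, \eqref{est} has a unique solution. The functions $\xi=X-p$, $\hxi$, $r$ and $\tX=\hX-X$ depend only on $X(0)$ and that initial state, and they do so linearly. Moreover, $\tX$ takes values in $\bH_0$ and
\begin{equation}\label{err}
\dot\tX=A_0\tX+f,\qquad\widehat F-F=\frac{d}{dt}\ip{\tX}{\Phi_0},
\end{equation}
where $f\in C([0,\infty);\bH_0)$. Both $\tX$ and $f$ vanish on $[h,\infty)$, and
\begin{equation}\label{estbound}
\|\tX(t)\|+\|f(t)\|+\|\xi(t)\|+\|(r,\hxi)\|_{L^2(t-h,t)}\lesssim e^{-\lambda t}\cE_0(0).
\end{equation}
\end{lemma}
\begin{proof}
By Lemma \ref{pinned}, the first line of \eqref{est} is equivalent to
\begin{equation}\label{xi}
\dot\xi=A_0\xi-\lambda\hxi\ \text{ in }\bH_0,\qquad r=C\xi\qquad(t>0),
\end{equation}
with $\xi(0)=\Pi X(0)-\Pi p(0)$. Extend $\xi$ to $[-h,0]$ by the same differential equation, using the initial history of $\hxi$. Let $r_*=r-C\xi$ on $(-h,0)$ and $r_*=0$ elsewhere. This function is determined by the initial data, and $\|r_*\|_{L^2}\lesssim\cE_0(0)$.

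We have $r=C\xi+r_*$ on $(-h,\infty)$ and $\tX=\hxi-\xi$. By \eqref{output}, the second line of \eqref{est} is then equivalent to
\begin{equation}\label{explicit}
G(0)\tX(t)=\Psi^*[\chi\,r_*(t-\cdot)],\qquad t\ge0 .
\end{equation}
This determines $\tX$ and shows that it vanishes for $t\ge h$. Equation \eqref{xi} becomes $\dot\xi=(A_0-\lambda)\xi-\lambda\tX$. It determines $\xi$, and with it $\hxi$, $r$ and $p$. This proves existence and uniqueness.

Translating the variable $\theta$ in \eqref{explicit} gives
\[
e^{-tA_0}\tX(t)=\big[\Psi^*\chi(t+\cdot)\Psi\big]^{-1}\,\Psi^*[\chi(t+\cdot)\,r_*(-\,\cdot)] .
\]
The operator being inverted equals $e^{-tA_0}G(0)e^{tA_0}$, and it is smooth in $t$ in the operator norm. The last factor is smooth in $t$ as well. So the first equation in \eqref{err} holds with $f(t)=e^{tA_0}\frac{d}{dt}[e^{-tA_0}\tX(t)]$, and $\|\tX(t)\|+\|f(t)\|\lesssim\|r_*\|_{L^2}$. The equation for $\xi$ and \eqref{output} give the rest of \eqref{estbound}. The formula for $\widehat F-F$ follows from \eqref{force}.
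\end{proof}

We turn to the controller and assume \eqref{H}. From now on $\tau_n,\omega_n,e_n$ refer to $A$, and $z_k=\ip{z}{e_k}$. The numbers $b_n=\ip{B}{e_n}=2^{-1/2}\phi_{|n|}(1)$ satisfy $|b_n|\asymp|\tau_n|^{-1}$. Thus $\sum|\omega_kb_k|^{-2}<\infty$, and
\[
Kz=\sum_k\frac{z_k}{i\omega_kb_k}
\]
is a bounded functional on $\bH$. For real $\varphi\in C_c^\infty(0,h)$ and $\theta\in\R$, define $W_\varphi(\theta)$ by its matrix in the basis $(e_n)$:
\begin{equation}\label{W}
W_\varphi(\theta)_{nk}=\frac{b_n}{i\omega_kb_k}\int_0^\infty e^{-i\omega_ns}\,\frac{d}{ds}\big[\varphi(\theta+s)e^{i\omega_ks}\big]\,ds .
\end{equation}
This entry equals $(b_n/b_k)\int_0^\infty(\varphi+\varphi'/(i\omega_k))(\theta+s)\,e^{i(\omega_k-\omega_n)s}ds$. The diagonal entries are $O(\|\varphi\|_{C^1})$. For $n\ne k$, one integration by parts and \eqref{gap} give
\begin{equation}\label{HS}
|W_\varphi(\theta)_{nk}|\lesssim\frac{|\tau_k|\,\|\varphi\|_{C^2}}{|\tau_n|\,|\omega_n-\omega_k|}\lesssim\frac{\|\varphi\|_{C^2}}{|n|\,|n-k|}.
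\end{equation}
So $W_\varphi(\theta)$ is a bounded diagonal operator plus a Hilbert--Schmidt operator. Applied to difference quotients, the same bounds show that $W_\varphi'=W_{\varphi'}$ in the operator norm. Also $W_\varphi(\theta)=0$ for $\theta\ge h$. Since $e_{-n}=\overline{e_n}$, both $K$ and $W_\varphi(\theta)$ are real.

Put
\[
\chi_\lambda=\chi'+\lambda\chi,\qquad W=W_\chi(0),\qquad R(\theta)=W_{\chi_\lambda}(\theta)e^{\theta A}.
\]
The controller generates a signal $z\in L^2_{loc}([-h,\infty);\bH)$ from $\hX$ by
\begin{equation}\label{ctrl}
\left\{\begin{array}{l}
\displaystyle Wz(t)+S(t)=\hX(t),\qquad S(t)=\int_0^hR(\theta)z(t-\theta)\,d\theta,\\[3mm]
\displaystyle U(t)=-\int_0^h\chi_\lambda(\theta)Ke^{\theta A}z(t-\theta)\,d\theta,\qquad t\ge0 .
\end{array}\right.
\end{equation}
Its initial state is the restriction of $z$ to $(-h,0)$, which is arbitrary.

\begin{lemma}\label{controller}
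Assume \eqref{H}.
\begin{enumerate}
\item[(i)] $W$ is boundedly invertible, and $A_\lambda:=A-R(0)W^{-1}$ equals $W(A-\lambda)W^{-1}$. In particular, $\|e^{tA_\lambda}\|\lesssim e^{-\lambda t}$.
\item[(ii)] For every $z\in L^2_{loc}([-h,\infty);\bH)$, the functions $S$ and $U$ are continuous, and
\[
\dot S=AS+B\dot U+R(0)z .
\]
\item[(iii)] If $z(t-\theta)=e^{-\theta(A-\lambda)}z(t)$ for $0\le\theta\le h$, then $Wz(t)+S(t)=0$ and $U(t)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For $\theta\le0$, integration by parts in \eqref{W} leaves no boundary term and gives
\begin{equation}\label{Wneg}
W_\chi(\theta)_{nk}=\frac{\omega_nb_n}{\omega_kb_k}\int_\R\chi(\theta+s)e^{i(\omega_k-\omega_n)s}ds .
\end{equation}
The diagonal entries are $1$, so $W-I$ is compact. Suppose that $Wz=0$. The series $g(s)=\sum_kz_k(\omega_kb_k)^{-1}e^{i\omega_ks}$ converges absolutely, and \eqref{Wneg} gives $\int\chi(s) g(s)e^{-i\omega_ns}ds=0$ for all $n$. Hence $\int\chi|g|^2=0$, and $z=0$ by \eqref{ingham}. By the Fredholm alternative, $W$ is invertible.

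Formula \eqref{Wneg} also shows that $e^{\theta A}W=W_\chi(\theta)e^{\theta A}$ for $\theta\le0$. Apply this to $z\in D(A)$ and differentiate from the left at $\theta=0$. We get $Wz\in D(A)$ and $AWz=W_{\chi'}(0)z+WAz$. As $R(0)=W_{\chi'}(0)+\lambda W$, this means that $W(A-\lambda)W^{-1}\subset A_\lambda$. Both operators are generators, so they coincide.

(ii) Continuity follows from the continuity of translations in $L^2$. By \eqref{W},
\[
R(\theta)_{nk}=\frac{b_n}{i\omega_kb_k}\int_\theta^\infty e^{i\omega_n(\theta-s)}\frac{d}{ds}\big[\chi_\lambda(s)e^{i\omega_ks}\big]ds .
\]
Consequently, first for $z^0=e_k$ and then by density for every $z^0\in\bH$,
\[
\ip{R(\theta)z^0}{e_n}+b_n\chi_\lambda(\theta)Ke^{\theta A}z^0=\ip{R(0)z^0}{e_n}+i\omega_n\int_0^\theta\ip{R(s)z^0}{e_n}ds,\qquad\theta\ge0 .
\]
Take $z^0=z(t')$ and $\theta=t-t'$, and integrate over $t'\in(-h,t)$. The left side becomes $\ip{S(t)}{e_n}-b_nU(t)$. The right side becomes a locally absolutely continuous function of $t$ with derivative $\ip{R(0)z(t)}{e_n}+i\omega_n\ip{S(t)}{e_n}$. This is the asserted equation, tested with $e_n$.

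(iii) In this case
\[
S(t)=\int_0^h(e^{\lambda\theta}W_\chi(\theta))'d\theta\;z(t)=-Wz(t),\qquad U(t)=-\int_0^h(e^{\lambda\theta}\chi(\theta))'d\theta\;Kz(t)=0.\qedhere
\]
\end{proof}

Our first control law cancels the estimated disturbance:
\begin{equation}\label{law1}
u=\dot U-\widehat F .
\end{equation}
The second uses a relay instead:
\begin{equation}\label{law2}
\left\{\begin{array}{l}
\dot q=\gamma y_2,\qquad\sigma=\ip{\hX}{\Phi_0}+q-U,\\[1mm]
u=\dot U-\Gamma\varsigma,\qquad\varsigma(t)\in\Sign\sigma(t)\ \text{ a.e.},\\[1mm]
\Gamma(t)=\kappa(t)\big(1+\|\hX(t)\|\big)+h^{-1}\sup_{t-h\le s\le t}|\sigma(s)| .
\end{array}\right.
\end{equation}
Here $\Sign s=\{s/|s|\}$ for $s\ne0$, $\Sign0=[-1,1]$, $\varsigma$ is measurable, and the gain $\kappa:[0,\infty)\to[0,\infty)$ is continuous. The value $q(0)$ and a bounded history of $\sigma$ on $[-h,0)$ are further arbitrary initial data.

\begin{remark}\label{loop}
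Since $u$ occurs in $\widehat F$, law \eqref{law1} is the constraint $\dot\sigma=0$, and it determines $u$ only together with the plant. The same is true of the law in \cite{Mei}. In the notation of that paper, it contains the term $mz_{tt}(1,t)=u(t)+l_{xxx}(1,t)-mw_{tt}(1,t)$. In \eqref{law2}, by contrast, $U$, $\sigma$ and $\Gamma$ are causal functions of $y_1$, $y_2$ and the initial state of the compensator. Both of our laws use $\ip{p}{B}=\dot y_2$, which is continuous by \eqref{force}.
\end{remark}

\section{Stability of the closed-loop system}

We measure the state of the plant, estimator and controller by $\cE(t)=\cE_0(t)+\|z\|_{L^2(t-h,t)}$. No compatibility between their initial states is required.

\begin{theorem}\label{main}
Assume \eqref{H}, and let $T,\lambda>0$. Let $v$ be continuous and $d\in L^1_{loc}[0,\infty)$. For every initial state, the closed-loop system \eqref{beam}, \eqref{est}, \eqref{ctrl}, \eqref{law1} has a unique solution. It satisfies $\hX=X$ and $\widehat F=F$ on $(T/3,\infty)$, and
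\begin{gather}
X(t)=0\quad\text{for all }t\ge T,\label{rest}\\
\cE(t)\le Me^{-\lambda t}\cE(0)\quad\text{for all }t\ge0.\label{decay}
\end{gather}
The constant $M$ does not depend on $v$, $d$ or the initial state.
\end{theorem}
\begin{proof}
Consider any solution. By \eqref{err}, law \eqref{law1} is equivalent to
\begin{equation}\label{net}
u+F=\dot U-\frac{d}{dt}\ip{\tX}{\Phi_0}.
\end{equation}
Lemma \ref{pinned} and \eqref{err} give
\begin{equation}\label{errA}
\dot\tX=A\tX+B\Big(\frac{d}{dt}\ip{\tX}{\Phi_0}-\ip{f}{\Phi_0}\Big)+f .
\end{equation}
When we add this to the plant equation, the distribution $\frac{d}{dt}\ip{\tX}{\Phi_0}$ cancels:
\begin{equation}\label{hatX}
\dot\hX=A\hX+B\dot U+f_0,\qquad f_0=f-\ip{f}{\Phi_0}B .
\end{equation}
By Lemma \ref{controller}(ii), $\zeta=\hX-S=Wz$ then solves
\begin{equation}\label{zeta}
\dot\zeta=A_\lambda\zeta+f_0,\qquad\zeta(0)=X(0)+\tX(0)-S(0).
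\end{equation}
Both $f_0$ and $\zeta(0)$ are determined by the initial state. Hence so are $z$, $S$, $U$, $X=\zeta+S-\tX$ and $p=X-\xi$. The input is then given by \eqref{net}. This proves uniqueness.

For existence, take $\tX,f,\xi,\hxi,r$ from the formulas in the proof of Lemma \ref{estimator}, which involve only initial data. Solve \eqref{zeta} and put $z=W^{-1}\zeta$ on $[0,\infty)$. Define $S$ and $U$ by the integrals in \eqref{ctrl}, and set $\hX=\zeta+S$, $X=\hX-\tX$ and $p=X-\xi$. Lemma \ref{controller}(ii) gives \eqref{hatX}. Subtracting \eqref{errA} shows that $X$ solves the plant equation with the right side of \eqref{net} as the total force. As $X$ is continuous, $F$ is locally integrable, and we define $u$ by \eqref{net}. All closed-loop equations now hold.

For $t\ge h$ we have $\tX=0$ and $f_0=0$. So $\hX=X$ and $\widehat F=F$ on $(h,\infty)$, and $z(t)=e^{(t-h)(A-\lambda)}z(h)$ by Lemma \ref{controller}(i). Part (iii) of that lemma gives $X(t)=Wz(t)+S(t)=0$ for $t\ge2h$, which implies \eqref{rest}.

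Finally, \eqref{zeta} and \eqref{estbound} give $\|z(t)\|\lesssim e^{-\lambda t}\cE(0)$ for $t\ge0$. The same bound follows for $S$, $X$ and $p$. Together with \eqref{estbound}, this is \eqref{decay}.
\end{proof}

\begin{remark}
For $\rho=EI=1$ and $J=0$, Theorem \ref{main} covers all the uncertainties and disturbances allowed in \cite{Mei}, with the same actuator and sensors. Exponential decay of the beam is replaced by \eqref{rest}, and boundedness of the compensator is replaced by \eqref{decay}. The proof also shows that the closed-loop state evolves under a linear $C_0$-semigroup that does not depend on $v$ or $d$. For data in the dense domain of its generator, $X$ is $C^1$, so $u+F$ is a continuous function by \eqref{force}. For all data, $u=-F$ on $(T,\infty)$.
\end{remark}

For the relay law, put $\cE_1(t)=\cE(t)+|q(t)|+\sup_{[t-h,t)}|\sigma|$. We assume that, for some $\kappa_0\ge0$,
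\begin{equation}\label{growth}
|v(\phi,g)+d(t)|\le\kappa_0(1+\|X\|)\quad\text{for all }X=(\phi,(g,\eta,\vartheta))\in\bH\text{ and a.e. }t .
\end{equation}
This holds if $d$ is bounded and $v$ has linear growth.

\begin{theorem}\label{relay}
Assume \eqref{H} and \eqref{growth}, let $v$ be continuous, and let $T,\lambda>0$. Suppose that $\kappa(t)\ge\kappa_0$ for $t\ge t_0$, where $t_0\ge0$. For every initial state, the closed-loop system \eqref{beam}, \eqref{est}, \eqref{ctrl}, \eqref{law2} has a solution on $[0,\infty)$. Every such solution satisfies
\[
X(t)=0\quad\text{and}\quad\sigma(t)=q(t)=U(t)=0\qquad\text{for }t\ge t_0+T,
\]
and $\cE_1(t)=O(e^{-\lambda t})$. In particular:
\begin{enumerate}
\item[(a)] If $\kappa\ge\kappa_0$ is constant, the law is time-invariant and the beam is at rest from time $T$ on. Moreover,
\begin{equation}\label{lyap}
\cE_1(t)\le M_\kappa e^{-\lambda t}\big(\cE_1(0)+\cE_1(0)^{1/2}\big),\qquad t\ge0,
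\end{equation}
where $M_\kappa$ does not depend on $v$, $d$ or the solution.
\item[(b)] If $\kappa(t)=t$, no knowledge of $\kappa_0$ is used, and the beam is at rest from time $\kappa_0+T$ on.
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Step 1.} We reduce the problem to one scalar unknown. Put $\nu=u+F-\dot U$, $N(t)=\int_0^t\nu$ and $Z=X-S$. By Lemma \ref{controller}(ii) and \eqref{force},
\begin{gather}
\dot Z=A_\lambda Z-R(0)W^{-1}\tX+B\nu,\qquad z=W^{-1}(Z+\tX),\label{Z}\\
\sigma=N+\varepsilon,\qquad\varepsilon(t)=\sigma(0)+\ip{\tX(t)-\tX(0)}{\Phi_0}.\label{sigma}
\end{gather}
Here $Z(0)$, $\tX$ and $\varepsilon$ are fixed by the initial state and are bounded by a multiple of $E:=\cE_1(0)$.

Conversely, each $\nu\in L^2_{loc}[0,\infty)$ defines through \eqref{Z} and \eqref{sigma} the functions $Z,z,S,U,X=Z+S,\sigma,\Gamma,F$. They form a closed-loop solution exactly when
\begin{equation}\label{incl}
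\nu\in F-\Gamma\Sign\sigma\quad\text{a.e.}
\end{equation}
Since $A_\lambda$ is exponentially stable, $\|X(t)\|+\|\hX(t)\|+|\sigma(t)|\lesssim E+\int_0^t|\nu|$. Hence, for a constant $M_1\ge1$,
\begin{equation}\label{apriori}
|F(t)|+\Gamma(t)\le a(t)\Big(1+E+\int_0^t|\nu|\Big),\qquad a(t)=M_1(1+\kappa_0+\kappa(t)).
\end{equation}
By Gronwall's lemma, every solution satisfies $|\nu|\le\bar\nu$, where $\bar\nu(t)=(1+E)a(t)\exp\int_0^ta$.

{\bf Step 2.} We estimate $Z$ by means of the primitive $N$. Fix $t_*>0$. For $t\le t_*$ let $c_n=\int_0^te^{-i\omega_ns}\nu(s)ds$ and $c_n'=\int_0^te^{-i\omega_ns}N(s)ds$. Then $|c_n|\le|N(t)|+|\omega_n||c_n'|$, and $b_n^2\lesssim|\omega_n|^{-1}$. The dual form of the upper bound in \eqref{ingham} gives
\[
\Big\|\int_0^te^{(t-s)A}B\nu(s)ds\Big\|^2=\sum_nb_n^2|c_n|^2\lesssim\sum_n|c_n|\Big(\frac{|N(t)|}{|\omega_n|}+|c_n'|\Big)\lesssim\|\nu\|_{L^2(0,t_*)}\|N\|_{L^\infty(0,t_*)},
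\]
with constants depending on $t_*$. As $A_\lambda-A$ is bounded, Gronwall's lemma yields
\begin{equation}\label{interp}
\sup_{[0,t_*]}\|Z\|\le M(t_*)\Big(E+\|\nu\|_{L^2(0,t_*)}^{1/2}\|N\|_{L^\infty(0,t_*)}^{1/2}\Big).
\end{equation}
The same estimate, without $E$, holds for differences of two trajectories with the same initial state.

{\bf Step 3.} We prove existence. The set $\mathcal K=\{\nu:|\nu|\le\bar\nu\text{ a.e.}\}$ is convex, compact and metrizable in the weak topology of $L^2((0,\infty);\bar\nu^{-2}e^{-t}dt)$. Let $\mathcal T(\nu)$ be the set of measurable selections of the right side of \eqref{incl}. It is nonempty and convex, and it lies in $\mathcal K$ by \eqref{apriori}.

Let $\nu_j\rightharpoonup\nu$ in $\mathcal K$, and let $F_j-\Gamma_j\varsigma_j\in\mathcal T(\nu_j)$ converge weakly to $\nu'$. By the Arzel\`a--Ascoli theorem, $N_j\to N$ locally uniformly. By Step 2 and \eqref{sigma}, so do $X_j\to X$ and $\sigma_j\to\sigma$. Thus $F_j\to F$ and $\Gamma_j\to\Gamma$ almost everywhere, with majorant $\bar\nu$. Along a subsequence, $\varsigma_j\to\varsigma$ weakly-$*$ in $L^\infty$. We have $|\varsigma|\le1$, and $\varsigma=\sigma/|\sigma|$ a.e. on $\{\sigma\ne0\}$. Hence $\nu'=F-\Gamma\varsigma\in\mathcal T(\nu)$, and $\mathcal T$ has a closed graph.

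By the Kakutani--Fan--Glicksberg theorem \cite{Glicksberg}, a set-valued self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point if it has a closed graph and nonempty convex values. This gives a solution of \eqref{incl}.

{\bf Step 4.} We show that every solution comes to rest. Let $t_1=\max\{t_0,h\}$. On $[t_1,\infty)$ we have $\hX=X$ and $\dot\sigma=\nu=F-\Gamma\varsigma$. Almost everywhere on the part of this interval where $\sigma\ne0$,
\[
\frac{d}{dt}|\sigma|\le|F|-\Gamma\le-h^{-1}\sup_{[t-h,t]}|\sigma| .
\]
So $|\sigma|$ is nonincreasing. On $[t_1,t_1+h]$ it decreases at speed at least $|\sigma(t_1)|/h$ until it vanishes. Hence $\sigma=0$ and $\nu=0$ on $[t_1+h,\infty)$.

On that interval \eqref{Z} reduces to $\dot z=(A-\lambda)z$. Lemma \ref{controller}(iii) gives $X=0$ and $U=0$ for $t\ge t_1+2h$, and then $q=0$. Note that $t_1+2h\le t_0+T$. The decay of $z$ and \eqref{estbound} give $\cE_1(t)=O(e^{-\lambda t})$.

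{\bf Step 5.} We prove \eqref{lyap}, with constants that may depend on $\kappa$. Whenever $|N(t)|>\sup|\varepsilon|$, the numbers $\sigma(t)$ and $N(t)$ have the same sign. At almost all such times,
\[
\frac{d}{dt}|N|\le|F|-\Gamma\le\kappa\|\tX\|\lesssim E .
\]
Thus $\|N\|_{L^\infty(0,T)}\lesssim E$. By Step 1, $\|\nu\|_{L^2(0,T)}\lesssim1+E$. Now \eqref{interp} gives $\|Z\|\lesssim E+E^{1/2}$ on $[0,T]$, and afterwards $\dot Z=A_\lambda Z$. The remaining components of $\cE_1$ are estimated by \eqref{estbound}, \eqref{Z}, \eqref{sigma}, Step 4 and $q=\sigma+U-\ip{\hX}{\Phi_0}$.
\end{proof}

\begin{remark}
The relay can be smoothed at a small cost. In case (a), take instead $\varsigma=\max\{-1,\min\{1,\sigma/\delta\}\}$ with $0<\delta\le1$. Step 3 still gives existence, and Step 4 gives $|\sigma|\le\delta$ for $t\ge2h$. For $t\ge4h$, split $Z$ on $[t-h,t]$ into a free part and a part forced by $\nu$ that starts from zero. By Lemma \ref{controller}(iii), the free part does not contribute to $X(t)$. Step 2 then gives $\|X(t)\|^2\lesssim\delta(1+\sup_{[t-h,t]}\|X\|)$. Hence $X$ is bounded and $\limsup_{t\to\infty}\|X(t)\|\lesssim\delta^{1/2}$.
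\end{remark}

\begin{remark}
In both theorems the measurement $y_1$ belongs to $L^2_{loc}[0,\infty)$. Indeed, $X=\zeta-\tX+S$ or $X=Z+S$. The terms other than $S$ are covered by \eqref{output}, which holds for $A$ as well as for $A_0$. By \eqref{HS}, $R(\theta)e_k\in D(A)$ and $CR(\theta)e_k=\beta_k(\theta)e^{i\omega_k\theta}$, where the functions $\beta_k=\sum_n(W_{\chi_\lambda})_{nk}Ce_n$ are bounded in $C^1[0,h]$ uniformly in $k$. Writing $\beta_k(\theta)=-\int_\theta^h\beta_k'$ and using \eqref{ingham}, we get $\|CR(\cdot)z^0\|_{L^2(0,h)}\lesssim\|z^0\|$ for finite sums $z^0$. Minkowski's inequality and density give $CS\in L^2_{loc}[0,\infty)$.
\end{remark}

Finally we show that \eqref{H} and both measurements are needed. The obstructions are the classical ones: uncontrollable modes, and zeros in the closed right half-plane \cite{Hautus}.

\begin{proposition}\label{sharp}
\begin{enumerate}
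\item[(i)] If \eqref{H} fails, there is an initial state from which no input achieves $X(t)\to0$. For given $\rho$ and $EI$, condition \eqref{H} fails for at most countably many $J$.
\item[(ii)] Let $v=0$. No causal controller that reads only one of $y_1,y_2$ can make all closed-loop solutions with $\|X(0)\|+\|d\|_{L^\infty}\le1$ tend to zero uniformly.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) If $\phi_n(1)=0$, then $b_n=0$ and $|\ip{X(t)}{e_n}|$ is constant. Such an eigenfunction solves
\begin{equation}\label{node}
(EI\phi'')''=\tau^4\rho\phi,\qquad\phi(0)=\phi'(0)=\phi(1)=(EI\phi'')'(1)=0 .
\end{equation}
The determinant of this problem is entire in $\tau^4$. It is nonzero at $\tau=0$, where $EI\phi''$ is constant. So only countably many $\tau>0$ occur. For each of them, the sign property in Step 1 of Lemma \ref{spectrum} gives $(EI\phi'')(0)\ne0$ for nonzero solutions, so $\phi$ is unique up to a factor. Since $\phi'(1)$ and $(EI\phi'')(1)$ cannot both vanish, $(EI\phi'')(1)=J\tau^4\phi'(1)$ holds for at most one $J$.

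(ii) Fix $i\in\{1,2\}$. We find $c>0$ such that, for each $t_*>0$, system \eqref{beam} with $u=0$ has a solution on $[0,t_*]$ with
\[
y_i=0,\qquad\|X(0)\|+\|d\|_{L^\infty(0,t_*)}\le1,\qquad\|X(t_*)\|\ge c .
\]
Adding it to a closed-loop solution with zero data gives a second closed-loop solution on $[0,t_*]$ with the same input and measurement. One of the two has norm at least $c/2$ at time $t_*$, which excludes uniform convergence.

For $i=2$, take a small multiple of $\cos(\tau^2t)\phi(x)$, where $\Lambda_0\phi=\tau^4\phi$.

For $i=1$ and $\alpha\in\mathbb C$, let $\psi$ solve $(EI\psi'')''=\alpha\rho\psi$ with $\psi(0)=\psi'(0)=(EI\psi'')(0)=0$ and $(EI\psi'')'(0)=1$. By \eqref{ode} and Gronwall's lemma, $\Delta(\alpha)=(EI\psi'')(1)-J\alpha\psi'(1)$ is entire of order at most $1/4$.

Let $\alpha=\tau^4\to+\infty$. Then $(EI\psi'')(1)\to\infty$, being a nonconstant power series with nonnegative coefficients. The vector $Y$ associated with $\psi$ has nonnegative components, and all entries of the propagator across $[1-1/\tau,1]$ are $\asymp1$. So $Y_2(1)\asymp Y_3(1)$, and $\Delta=(EI\psi'')(1)\,[1-J\tau^3Y_2(1)/Y_3(1)]$ is unbounded.

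By Hadamard's theorem, $\Delta$ therefore has a zero $\alpha=-s^2$, and we may take $\operatorname{Re}s\ge0$. A fixed small multiple of $\operatorname{Re}(e^{s(t-t_*)}\psi(x))$ has the required properties, with $d$ defined by the third line of \eqref{beam}.
\end{proof}

\section{Example: the uniform beam}

Let $\rho=EI=1$. Then $\ell(x)=(3x^2-x^3)/2$ and $\gamma=3$. The identity \eqref{force}, on which both laws rest, reads
\[
u+F=\frac{d}{dt}\Big[\int_0^1\frac{3x^2-x^3}{2}\,w_t\,dx+mw_t(1,t)+\frac32Jw_{xt}(1,t)\Big]+3w(1,t).
\]

The exceptional inertias are explicit. For $\phi=\alpha(\cosh\tau x-\cos\tau x)+\beta(\sinh\tau x-\sin\tau x)$, the determinant of \eqref{node} is a nonzero multiple of $\sinh\tau\sin\tau$. At $\tau=n\pi$ we may take $\alpha=\sinh\tau$ and $\beta=(-1)^n-\cosh\tau$. Then $\phi'(1)=-2(-1)^n\tau\beta$ and $\phi''(1)=2(-1)^n\tau^2\sinh\tau$. Hence, whatever the value of $m$, condition \eqref{H} fails exactly when
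\[
J=\frac{\sinh n\pi}{(n\pi)^3(\cosh n\pi-(-1)^n)}\quad\text{for some }n\ge1 .
\]

The example simulated in \cite{Mei} has $m=5$, $J=0$, $v=\cos(w(1,t))$ and $d=\sin3t$. It satisfies \eqref{growth} with $\kappa_0=2$. So both \eqref{law1} and \eqref{law2} with $\kappa=2$ bring this beam to rest by any chosen time $T$.

\section{Concluding remarks}

Under the necessary condition \eqref{H}, the root moment and the tip displacement suffice to stop the beam in an arbitrarily short time despite a matched disturbance. The compensators are time-invariant, except for the growing gain used when the disturbance bound is unknown. They require exact knowledge of the beam parameters. We have not estimated how the constants grow as $T\to0$, and we claim no robustness to delays, noise or parameter errors. For the relay law, the conclusions hold for every solution, but uniqueness of solutions is not asserted.

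\section{Appendix}

Suppose that $F=0$ and that only $y_1$ is measured. Define $\Psi$ and $G$ with $(\bH,A)$ in place of $(\bH_0,A_0)$, which \eqref{gap} allows. We use the observer
\begin{equation}\label{obs}
\left\{\begin{array}{l}
\dot p=Ap+Bu+\lambda\hxi,\qquad r=y_1-Cp,\qquad\hX=p+\hxi,\\[1mm]
\displaystyle G(0)\hxi(t)+\lambda\int_0^hG(s)e^{sA}\hxi(t-s)\,ds=\Psi^*[\chi\,r(t-\cdot)],
\end{array}\right.
\end{equation}
where $\hxi$ now takes values in $\bH$. In the initial state and in $\cE$, replace $\Pi p$ by $p$. The following result strengthens the one-sensor exponential stabilization theorem of \cite{Mei}.

\begin{theorem}\label{one}
Assume \eqref{H} and $F=0$, and let $T,\lambda>0$. For every initial state, the system \eqref{beam}, \eqref{obs}, \eqref{ctrl} with the explicit law $u=\dot U$ has a unique solution. It satisfies \eqref{rest} and \eqref{decay}.
\end{theorem}
\begin{proof}
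The difference $\xi=X-p$ satisfies \eqref{xi} with $(\bH,A)$ in place of $(\bH_0,A_0)$. The proof of Lemma \ref{estimator} therefore gives \eqref{estbound} and $\dot\tX=A\tX+f$, where $\tX$ and $f$ are determined by the initial state and vanish on $[h,\infty)$. The plant equation with $u=\dot U$ is then equivalent to \eqref{hatX} with $f_0=f$. As in the proof of Theorem \ref{main}, the closed loop reduces to \eqref{zeta}, and Lemma \ref{controller} gives \eqref{rest} and \eqref{decay}.
\end{proof}

\end{document}
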